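\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zpos}{\mathbb Z_+}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title[A corrected stability criterion with a short proof]{Stability of two-dimensional Markov processes: a counterexample and a short proof of a corrected criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shneer and Kapodistria state that an irreducible aperiodic Markov chain on $\Zpos^2$ with partially bounded jumps is positive recurrent under two conditions. At high values of the second coordinate (the \emph{level}), the first coordinate (the \emph{phase}) must move as a positive recurrent chain. A Lyapunov function of the level must have a drift that is bounded above and, at high levels, negative on average over the phase. We show that this statement is false: a nearest-neighbour random walk satisfies all its hypotheses and is transient.

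We then prove that, under the same hypotheses, the chain is positive recurrent if and only if the time-averaged laws of the phase are tight, and we give an equivalent drift condition. Neither aperiodicity nor bounded jumps is needed. The proof consists of one inequality, obtained from Fatou's lemma and applied to three test functions. For processes with bounded jump rates, we correct in the same way the criteria in continuous time, for quasi-birth-and-death (QBD) processes and on the half-plane.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit the main theorem of Shneer and Kapodistria \cite[Theorem 1]{SK}. It concerns a Markov chain $(X_n,Y_n)$ on $\Zpos^2$ whose phase $X_n$ follows a fixed positive recurrent kernel whenever the level $Y_n$ is at least some threshold $y^*$. The theorem asserts that, under technical assumptions, a negative drift of the level, averaged over the stationary law of that kernel, implies positive recurrence.

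\emph{As stated, the theorem is false for every $y^*\ge1$, so it cannot be proved at full strength.} Its hypotheses allow the phase to escape to infinity along the levels below $y^*$. We give a counterexample and then a short proof that, under these hypotheses, escape of the phase is the only obstruction. The condition that we add is necessary as well as sufficient, so the corrected theorem covers every chain for which the original assertion is true. When $y^*=0$ the added condition holds automatically.

The case $y^*=0$, in which the phase is itself a Markov chain, is known. In \cite{FST}, Foss, Shneer and Tyurlikov treat it on general state spaces. They combine a multi-step drift estimate for the level, a Lyapunov function for the phase whose expectation grows sublinearly, and the state-dependent Foster criterion of \cite{FK}. The argument in \cite{SK} has the same ingredients. In \cite[Proposition 5 and Lemma 2]{BJL}, Borst, Jonckheere and Leskel\"a treat multiclass birth-and-death processes with an autonomous phase. They argue by contradiction: in an unstable process the level tends to infinity in probability, so its mean drift becomes negative, which is impossible for a non-negative process.

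Our proof uses the idea of \cite{BJL}, together with the Krylov--Bogolyubov principle that limits of time averages are invariant. A similar combination is standard in the theory of stochastic persistence, see \cite{Ben}. In our setting the phase is not Markov, and its law may lose mass in the limit. We keep track of the lost mass in a single inequality, which both identifies the limit and gives the contradiction. None of the three ingredients of \cite{FST,SK} is used.

For QBD processes with finitely many phases, the averaged drift condition is due to Neuts \cite{Neuts}. Tweedie \cite{Tw} extended it to infinitely many phases under an extra boundary condition. For homogeneous walks in the quarter-plane, it is well known that the behaviour along each of the two axes matters, see \cite{FMM,Oz}. Our counterexample is an elementary instance of this phenomenon.

Section \ref{subsec:d} contains the assumptions, the counterexample, and the corrected theorem with its complete proof. The rest of the paper draws consequences. Section \ref{subsec:c} deals with continuous time, and Section \ref{subsec:qbd} gives explicit conditions for QBD processes. In Section \ref{sec:gen} we treat the half-plane and confirm the stability condition stated in \cite{SK} for two queues with binomial catastrophes.

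\subsection{Notation}
We write $\Zpos$ for the non-negative integers, $x^+=\max\{x,0\}$, and $\nu(g)=\sum_x\nu(x)g(x)$ for a measure $\nu$ and a $\nu$-integrable function $g$. A subscript on $\Prob$ or $\E$ gives the initial state. Assumptions carry the same labels as their counterparts in \cite{SK}.

\section{Assumptions and main results}

\subsection{Discrete time}\label{subsec:d}

Let $Z_n=(X_n,Y_n)$, $n\ge0$, be an irreducible time-homogeneous Markov chain on $\Zpos^2$. The drift of a function $V:\Zpos^2\to\R_+$ is
$$
\Delta V(z)=\E_zV(Z_1)-V(z).
$$
Functions of one coordinate are regarded as functions on $\Zpos^2$.

\begin{description}
\item[Assumption 1d (eventual independence)] There are $y^*\in\Zpos$ and a stochastic matrix $P^*$ with $\Prob_{(x,y)}(X_1=x')=P^*(x,x')$ for all $x,x'$ and all $y\ge y^*$.

\item[Assumption 2d (stationary law of the phase)] The matrix $P^*$ has a unique stationary distribution $\pi^*$.

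\item[Assumption 3d (boundedness of jumps)] For some finite $H^X$ and $H^Y$, no step lowers the level by more than $H^Y$, and no step from a level $y<y^*$ raises the phase by more than $H^X$.

\item[Assumption 4d (Lyapunov condition)] There are non-negative functions $L^Y\uparrow\infty$ and $h\downarrow0$, a constant $0\le U<\infty$, and a function $f:\Zpos\to\R$ with $\pi^*(f)=-\varepsilon<0$, such that $\Delta L^Y\le U$ everywhere and
\begin{equation}\label{eq:lyap}
\Delta L^Y(x,y)\le f(x)+h(L^Y(y))\qquad\text{for all }x\ge0,\ y\ge y^*.
\end{equation}
\end{description}

Theorem 1 of \cite{SK} asserts that these assumptions imply positive recurrence. There the chain is also aperiodic, $P^*$ is positive recurrent, and the inequality \eqref{eq:lyap} is strict. The following example meets these requirements too.

\begin{proposition}\label{prop:ex}
Let $0<\beta<\alpha<\sigma$ and $\alpha+\beta+\sigma=1$, for instance $(\alpha,\beta,\sigma)=(\frac13,\frac16,\frac12)$. Consider the chain that moves from $(x,y)$ to
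$$
\begin{array}{ll}
(x+1,y)&\text{with probability }\alpha,\\
(x,y+1)&\text{with probability }\beta,\\
((x-1)^+,y-1)&\text{with probability }\sigma,
\end{array}
$$
except that, when $y=0$, the third move is replaced by staying at $(x,0)$. This chain is irreducible and aperiodic, satisfies Assumptions 1d--4d for every $y^*\ge1$, and is transient.
\end{proposition}

\begin{proof}
The first two moves lead from the origin to every state. From $(x,y)$, making the second move $x$ times and then the third move $x+y$ times leads to the origin, where the chain can stay. Thus the chain is irreducible and aperiodic.

At levels $y\ge1$ the phase is a reflected random walk that goes up with probability $\alpha$ and down with probability $\sigma>\alpha$. This walk is irreducible, aperiodic and positive recurrent, which gives Assumptions 1d and 2d. Assumption 3d holds with $H^X=H^Y=1$. The drift of $L^Y(y)=y$ is $\beta$ at level $0$ and $\beta-\sigma<0$ elsewhere. So Assumption 4d holds, with strict inequality in \eqref{eq:lyap}, for $U=\beta$, $h=0$ and $f=(\beta-\sigma)/2$.

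The first move raises $X_n-Y_n$ by one, the second lowers it by one, and the third never lowers it. By the strong law of large numbers,
$$
\liminf_{n\to\infty}\frac{X_n}{n}\ge\liminf_{n\to\infty}\frac{X_n-Y_n}{n}\ge\alpha-\beta>0\qquad\text{almost surely.}
$$
Hence the chain is transient.
\end{proof}

The error in \cite{SK} lies in the use of equation (7) of that paper. It says that a Lyapunov function $L^X$ of the phase has drift $-1$ when $x>M^X$ \emph{and} $y>y^*$, but it is later applied at all states with $x>M^X$. In the example one may take $L^X(x)=(x-M^X)^+/(\sigma-\alpha)$. At the states $(x,0)$ with $x>M^X$, its drift is $\alpha/(\sigma-\alpha)>0$.

We can now state the corrected theorem.

\begin{theorem}\label{thm:d}
For an irreducible chain satisfying Assumptions 1d, 2d and 4d, the following are equivalent.
\begin{enumerate}
\item[(a)] The chain is positive recurrent.
\item[(b)] For some initial state, the laws $\nu_n=\frac1n\sum_{k=0}^{n-1}\Prob(X_k\in\cdot\,)$, $n\ge1$, are tight.
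\item[(c)] There are $M<\infty$, a function $W:\Zpos^2\to\R_+$ with finite drift, and a function $g:\Zpos\to\R$ with $\pi^*(g)\le0$, such that
$$
\Delta W(x,y)\le-1\quad\text{for all }x>M,\ y\ge0,
$$
and $\limsup_{y\to\infty}\Delta W(x,y)\le g(x)$ for every $x$.
\end{enumerate}
If $y^*=0$, then all three statements hold.
\end{theorem}

To show that (b) or (c) implies (a), we need only one fact about Markov chains. If an irreducible chain on a countable set is not positive recurrent, then the expected fraction of the first $n$ steps spent in any given state tends to zero as $n\to\infty$ (see, e.g., \cite[Theorem 1.10.2]{Norris}).

\begin{proof}
Suppose that (a) fails, and fix any initial state $z_0$. Then
$$
\rho_n(x,y):=\frac1n\sum_{k=0}^{n-1}\Prob\bigl(Z_k=(x,y)\bigr)\longrightarrow0\qquad\text{for every }(x,y).
$$
Pass to a subsequence along which $\nu_n(x)=\sum_y\rho_n(x,y)$ has a limit $\nu(x)$ for every $x$, and put $\theta=\sum_x\nu(x)\le1$.

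\smallskip
\emph{The inequality.} Let $V\ge0$ have finite drift, and let $C\in\R$. Suppose that $\sup_y\Delta V(x,y)\le C$ for all large $x$, and that $\limsup_{y\to\infty}\Delta V(x,y)\le u(x)$ for every $x$, where $u:\Zpos\to\R$ is $\nu$-integrable. We claim that
\begin{equation}\label{eq:key}
0\le\nu(u)+(1-\theta)C.
\end{equation}
Put $a_n(x)=\sum_y\rho_n(x,y)\bigl(C-\Delta V(x,y)\bigr)$, which is non-negative for all large $x$ and all $n$. The hypotheses make $\Delta V$ bounded above. So each $\E V(Z_k)$ is finite, and telescoping gives
$$
\sum_xa_n(x)=C-\frac{\E V(Z_n)-V(z_0)}{n}\le C+\frac{V(z_0)}n.
$$
For fixed $x$, the mass that $\rho_n(x,\cdot)$ puts on any finite set of levels tends to zero, so $\liminf_na_n(x)\ge\nu(x)(C-u(x))$. Fatou's lemma now gives $\theta C-\nu(u)\le C$, which is \eqref{eq:key}.

\smallskip
\emph{Three test functions.} First fix $j\in\Zpos$ and take $V(x,y)=\one\{x\ne j\}$. Its drift is $\one\{x=j\}-\Prob_{(x,y)}(X_1=j)$. By Assumption 1d we may use $C=0$ and $u(x)=\one\{x=j\}-P^*(x,j)$, and \eqref{eq:key} reads $(\nu P^*)(j)\le\nu(j)$. Both sides sum over $j$ to $\theta$, so $\nu P^*=\nu$. By Assumption 2d, $\nu=\theta\pi^*$.

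Next take $V=L^Y$, with $C=U$ and $u=f$. Then \eqref{eq:key} reads
\begin{equation}\label{eq:theta}
\theta\varepsilon\le(1-\theta)U.
\end{equation}
Hence $\theta<1$, and the laws $\nu_n$ are not tight. As $z_0$ was arbitrary, (b) fails.

Finally, if (c) held, then $V=W$, with $C=-1$ and $u=g$, would give $1-\theta\le\theta\pi^*(g)\le0$. This contradicts $\theta<1$, so (c) fails as well. Thus each of (b) and (c) implies (a).

\smallskip
\emph{Necessity.} Suppose that (a) holds, and let $\pi$ be the stationary distribution. Then
\begin{equation}\label{eq:dom}
\pi(z_0)\,\Prob_{z_0}(X_k>M)\le\pi\{(x,y):x>M\}\qquad\text{for all }k,M,
\end{equation}
which gives (b). The mean hitting time $W$ of the origin is finite. Its drift is finite at the origin and equals $-1$ elsewhere. This gives (c) with $M=0$ and $g=-1$.

\smallskip
\emph{The case $y^*=0$.} Here the phase is a Markov chain with matrix $P^*$. Start it at a point $x_0$ with $\pi^*(x_0)>0$. Then $\pi^*(x_0)\Prob(X_k>M)\le\pi^*\{x:x>M\}$ for all $k$ and $M$, so (b) holds.
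\end{proof}

\begin{remark}
Condition (c) covers the direct repair of \cite{SK}, which is to add the assumption that $\Delta L^X\le-1$ for $x>M^X$ at \emph{all} levels. Indeed, let $X_n^*$ be the positive recurrent chain with matrix $P^*$. The function $L^X$ is chosen there so that $g=P^*L^X-L^X$ is bounded and $\E L^X(X_n^*)=o(n)$. The ergodic theorem then gives $\pi^*(g)=\lim_n\E L^X(X^*_n)/n=0$, and Assumptions 1d and 3d make $\Delta L^X$ finite. So (c) holds with $W=L^X$.
\end{remark}

\begin{remark}
The proof also shows what Assumptions 1d, 2d and 4d imply on their own. By \eqref{eq:theta}, either the chain is positive recurrent or, for every initial state and every $x$,
$$
\limsup_{n\to\infty}\nu_n(x)\le\frac{U}{U+\varepsilon}\,\pi^*(x).
$$
\end{remark}

\subsection{Continuous time}\label{subsec:c}

Let $Z_t=(X_t,Y_t)$, $t\ge0$, be an irreducible Markov process on $\Zpos^2$ with transition rates $q_z(z')$. Its generator is $\G V(z)=\sum_{z'\ne z}q_z(z')(V(z')-V(z))$.

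\begin{description}
\item[Assumption 1c] There is $y^*\in\Zpos$ such that $\sum_{y'}q_{(x,y)}(x',y')=q^*(x,x')$ for all $x'\ne x$ and $y\ge y^*$.
\item[Assumption 2c] The process with rates $q^*$ has a unique stationary distribution $\pi^*$.
\item[Assumption 4c] Assumption 4d holds with $\G$ in place of $\Delta$.
\item[Assumption 5c] The total jump rates are bounded by a constant $\Lambda<\infty$.
\end{description}

Theorem 2 of \cite{SK} further requires bounded jumps as in Assumption 3d, $h=0$, and total jump rates bounded away from zero. The example of Proposition \ref{prop:ex}, with $\alpha,\beta,\sigma$ read as rates, satisfies all the hypotheses of that theorem and so disproves it. The corrected statement is as follows.

\begin{theorem}\label{thm:c}
For an irreducible process satisfying Assumptions 1c, 2c, 4c and 5c, the following are equivalent.
\begin{enumerate}
\item[(a)] The process is positive recurrent.
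\item[(b)] For some initial state, the laws of $X_t$, $t\ge0$, are tight.
\item[(c)] Condition {\rm(c)} of Theorem \ref{thm:d} holds with $\G$ in place of $\Delta$.
\end{enumerate}
If $y^*=0$, then all three statements hold.
\end{theorem}

\begin{proof}
We use uniformisation. Write $Z_t=\hat Z_{N_t}$, where $\hat Z=(\hat X,\hat Y)$ is the chain with matrix $I+\G/\Lambda$ and $N$ is an independent Poisson process of rate $\Lambda$. The chain $\hat Z$ is irreducible, has drift operator $\G/\Lambda$, and is positive recurrent exactly when $Z$ is. It satisfies Assumptions 1d, 2d and 4d with the same $y^*$ and $\pi^*$. Theorem \ref{thm:d} therefore shows that (a) and (c) are equivalent and that they hold when $y^*=0$. The bound \eqref{eq:dom} is valid in continuous time, so (a) implies (b).

Assume (b), and let $T_k$ be the $k$th jump time of $N$. For $k<n$, Markov's inequality gives
$$
\Lambda\int_0^{2n/\Lambda}\Prob(N_t=k)\,dt=\Prob(T_{k+1}\le2n/\Lambda)\ge\frac12.
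$$
Consequently,
$$
\frac1n\sum_{k=0}^{n-1}\Prob(\hat X_k>M)\le\frac{2\Lambda}n\int_0^{2n/\Lambda}\Prob(X_t>M)\,dt\le4\sup_{t\ge0}\Prob(X_t>M).
$$
So $\hat Z$ satisfies condition (b) of Theorem \ref{thm:d}, and (a) follows.
\end{proof}

\subsection{Application: QBD processes in the quarter-plane}\label{subsec:qbd}

A QBD process jumps from $(i,k)$, $k\ge1$, to $(i',k+r)$ at rate $A_r(i,i')$, where $r\in\{-1,0,1\}$. From $(i,0)$ it jumps to $(i',1)$ at rate $A_1(i,i')$ and to $(i',0)$ at rate $B_0(i,i')$. The diagonals of $A_0$ and $B_0$ are chosen to make
$$
A=A_{-1}+A_0+A_1\qquad\text{and}\qquad B=B_0+A_1
$$
generators. Let $\one$ be the vector of ones. The mean drifts of the phase and of the level, at positive levels and at level $0$ respectively, are
\begin{align*}
m(i)&=\sum_{i'}A(i,i')(i'-i),&\ell&=(A_1-A_{-1})\one,\\
m_0(i)&=\sum_{i'}B(i,i')(i'-i),&\ell_0&=A_1\one.
\end{align*}
The continuous-time version of Proposition \ref{prop:ex} is a QBD process with $\pi^*(\ell)=\beta-\sigma<0$, so it also disproves \cite[Theorem 4]{SK}. The next theorem supplies the missing condition and two explicit ways of checking it.

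\begin{theorem}\label{thm:qbd}
Consider an irreducible QBD process on $\Zpos^2$ with bounded total jump rates. Suppose that $A$ has a unique stationary distribution $\pi^*$ and that $\pi^*(A_1-A_{-1})\one<0$. Then the process is positive recurrent if and only if the laws of its phase are tight for some initial state. In particular, it is positive recurrent in each of the following cases:
\begin{enumerate}
\item[(i)] $B=A$;
\item[(ii)] the upward jumps of the phase are bounded and, for some $c\ge0$,
$$
\limsup_{i\to\infty}\ \max\bigl\{m(i),\ m(i)-c\ell(i),\ m_0(i)-c\ell_0(i)\bigr\}<0.
$$
\end{enumerate}
\end{theorem}

Case (i) is the known case of an autonomous phase, compare \cite{FST,Tw}. Case (ii) is modelled on the conditions for homogeneous walks in \cite{FMM}.

\begin{proof}
Theorem \ref{thm:c} applies with $y^*=1$, $L^Y(k)=k$, $U=\Lambda$, $h=0$ and $f=\ell$. This proves the equivalence. In case (i) we may take $y^*=0$.

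In case (ii), choose $\delta>0$ and $M$ so that the maximum is at most $-2\delta$ for $i>M$. Choose an integer $K\ge1$ with $c\Lambda/(2K)\le\delta$, and put
$$
\phi(k)=\frac{((K-k)^+)^2}{2K},\qquad t_k=\Bigl(1-\frac kK\Bigr)^+,\qquad W(i,k)=i+c\phi(k).
$$
Since $\phi(k\pm1)-\phi(k)\le\mp t_k+1/(2K)$, we have
\begin{align*}
\G W(i,0)&\le m_0(i)-c\ell_0(i)+\delta,\\
\G W(i,k)&\le(1-t_k)m(i)+t_k\bigl(m(i)-c\ell(i)\bigr)+\delta,\qquad k\ge1.
\end{align*}
Thus $\G W$ is finite, and it is at most $-\delta$ when $i>M$. For $k>K$ we have $\G W(i,k)=m(i)$.

Under $\pi^*$, the flows of $A$ in the two directions between $\{i\le j\}$ and $\{i>j\}$ are equal. Summing over $j$ shows that the mean upward and downward displacements of the phase per unit time are equal. The former is finite because the rates and the upward jumps are bounded. So $m$ is $\pi^*$-integrable and $\pi^*(m)=0$. Condition (c) of Theorem \ref{thm:c} therefore holds for $W/\delta$ and $g=m/\delta$.
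\end{proof}

\begin{remark}
Take the moves of Proposition \ref{prop:ex} with any positive rates such that $\max\{\alpha,\beta\}<\sigma$. For $i\ge1$ we have $m(i)=\alpha-\sigma$ and $m(i)-\ell(i)=m_0(i)-\ell_0(i)=\alpha-\beta$. So case (ii) with $c=1$ gives positive recurrence when $\alpha<\beta$, whereas the process is transient when $\alpha>\beta$.
\end{remark}

\section{Generalisations}\label{sec:gen}

\subsection{Processes on the half-plane}

Let $(X_t,Y_t)$ now be an irreducible Markov process on $\Zpos\times\Z$ with generator $\G$.

\begin{description}
\item[Assumption 1g] The phase jumps from $x$ to $x'\ne x$ at rate $q_+^*(x,x')$ when $y>0$, and at rate $q^*_-(x,x')$ when $y<0$.
\item[Assumption 2g] The processes with rates $q^*_\pm$ have unique stationary distributions $\pi^*_\pm$.
\item[Assumption 3g] For some $H^Y<\infty$, no jump lowers a positive level, or raises a negative level, by more than $H^Y$.
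\item[Assumption 4g] There are $L^Y:\Z\to\R_+$ and $f_\pm:\Zpos\to\R$ with $\pi^*_\pm(f_\pm)<0$, such that $\G L^Y$ is bounded above and $\G L^Y(x,y)\le f_\pm(x)$ whenever $\pm y>0$.
\item[Assumption 5g] The total jump rates are bounded by a constant $\Lambda<\infty$.
\end{description}

The general assertion in \cite[Section 3.1]{SK} also needs a condition on the phase. To see this, reflect our example in the line $y=0$, and let it jump from level $0$ to each of the levels $\pm1$ at rate $\beta/2$. The assumptions made there hold with $L^Y(y)=|y|$, but $(X_t,|Y_t|)$ is the transient process considered above.

\begin{theorem}\label{thm:g}
An irreducible process satisfying Assumptions 1g--5g is positive recurrent if and only if the laws of $X_t$, $t\ge0$, are tight for some initial state.
\end{theorem}

\begin{proof}
Necessity follows as in \eqref{eq:dom}. Suppose that the phase is tight but the process is not positive recurrent. Pass to the uniformised chain, whose time-averaged phase laws are tight by the proof of Theorem \ref{thm:c}. Let $P^*_\pm$ be its phase matrices at positive and negative levels.

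Define $\rho_n$ as before, and take a subsequence along which $\sum_{\pm y>0}\rho_n(x,y)\to\nu_\pm(x)$ for every $x$. By tightness, and since $\rho_n(x,0)\to0$, the total masses $\theta_\pm$ of $\nu_\pm$ add up to $1$. In the proof of \eqref{eq:key}, split the sum defining $a_n(x)$ according to the sign of $y$. This gives
$$
0\le\nu_+(u_+)+\nu_-(u_-)
$$
whenever $V\ge0$ has drift bounded above and $\limsup_{y\to\pm\infty}\Delta V(x,y)\le u_\pm(x)$, with $u_\pm$ real-valued and $\nu_\pm$-integrable.

For $V=1-\one\{x=j,\,y>0\}$, Assumptions 1g and 3g allow $u_+(x)=\one\{x=j\}-P_+^*(x,j)$ and $u_-=0$. As before, this yields $\nu_+=\theta_+\pi^*_+$, and by symmetry $\nu_-=\theta_-\pi^*_-$. Now $V=\Lambda L^Y$ gives $0\le\theta_+\pi_+^*(f_+)+\theta_-\pi_-^*(f_-)<0$, a contradiction.
\end{proof}

We apply this to the queueing model of \cite[Section 3.1]{SK}. Two queues, of lengths $Q_1$ and $Q_2$, have arrival rates $\lambda_i>0$ and service rates $\mu_i>0$. At rate $\gamma>0$ a catastrophe removes the same $\mathrm{Bin}(\min\{Q_1,Q_2\},p)$ number of customers from both queues, where $0<p\le1$. Put $X=\min\{Q_1,Q_2\}$ and $Y=Q_1-Q_2$.

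The drift of the phase is at most $\lambda_1+\lambda_2-\gamma px$ at every level. For the uniformised chain this gives
$$
\E\hat X_{n+1}\le\Bigl(1-\frac{\gamma p}\Lambda\Bigr)\E\hat X_n+\frac{\lambda_1+\lambda_2}\Lambda.
$$
Starting from the empty state, we get $\E X_t\le(\lambda_1+\lambda_2)/(\gamma p)$ for all $t$, so the phase is tight. The same bound shows that queue $i$ on its own, with $\mathrm{Bin}(Q_i,p)$ catastrophes, is positive recurrent. Let $\pi^{(i)}$ be its stationary distribution.

Assumptions 1g--3g and 5g hold with $\pi_+^*=\pi^{(2)}$, $\pi^*_-=\pi^{(1)}$ and $H^Y=1$. The drift of $L^Y(y)=|y|$ is bounded. For $y>0$ it equals $f_+(x)=\lambda_1-\mu_1-\lambda_2+\mu_2\one\{x>0\}$, and for $y<0$ the indices $1$ and $2$ are interchanged. By Theorem \ref{thm:g}, the system is positive recurrent if
$$
\lambda_1-\mu_1<\lambda_2-\mu_2\bigl(1-\pi^{(2)}(0)\bigr)\quad\text{and}\quad\lambda_2-\mu_2<\lambda_1-\mu_1\bigl(1-\pi^{(1)}(0)\bigr).
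$$
So the sufficient condition stated in \cite{SK} for this model is correct.

\subsection{Further generalisations}

Inequality \eqref{eq:key} uses only an upper bound on the drift and its limiting behaviour as $y\to\infty$. The equivalence of (a), (b) and (c) in Theorem \ref{thm:d} therefore holds, with the same proof, under weaker assumptions. Assumption 1d may be replaced by pointwise convergence of $\Prob_{(x,y)}(X_1=x')$ to a stochastic matrix $P^*(x,x')$ as $y\to\infty$. In Assumption 4d, $L^Y$ may be replaced by any $L:\Zpos^2\to\R_+$ with $\Delta L\le U$ and $\limsup_{y\to\infty}\Delta L(x,y)\le f(x)$ for every $x$. The proof does rely on the state space being countable, and we make no claim about the general state spaces of \cite{FST}.

\begin{thebibliography}{10}

\bibitem{Ben}
Michel Bena\"im.
\newblock Stochastic persistence.
\newblock arXiv:1806.08450, 2018.

\bibitem{BJL}
Sem Borst, Matthieu Jonckheere, and Lasse Leskel\"a.
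\newblock Stability of parallel queueing systems with coupled service rates.
\newblock {\em Discrete Event Dynamic Systems}, 18:447--472, 2008. Revised version: arXiv:1001.1560.

\bibitem{FMM}
Guy Fayolle, Vadim Malyshev, and Mikhail Menshikov.
\newblock {\em Topics in the Constructive Theory of Countable Markov Chains}.
\newblock Cambridge University Press, 1995.

\bibitem{FK}
Serguei Foss and Takis Konstantopoulos.
\newblock An overview of some stochastic stability methods.
\newblock {\em Journal of the Operations Research Society of Japan}, 47(4):275--303, 2004.

\bibitem{FST}
Sergey Foss, Seva Shneer, and Andrey Tyurlikov.
\newblock Stability of a Markov-modulated Markov chain, with application to a wireless network governed by two protocols.
\newblock {\em Stochastic Systems}, 2(1):208--231, 2012. arXiv:1105.0270.

\bibitem{Neuts}
Marcel F. Neuts.
\newblock {\em Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach}.
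\newblock Johns Hopkins University Press, 1981.

\bibitem{Norris}
James R. Norris.
\newblock {\em Markov Chains}.
\newblock Cambridge University Press, 1997.

\bibitem{Oz}
Toshihisa Ozawa.
\newblock Stability condition of a two-dimensional QBD process and its application to estimation of efficiency for two-queue models.
\newblock arXiv:1808.06319, 2018.

\bibitem{SK}
Seva Shneer and Stella Kapodistria.
\newblock Stability of two-dimensional Markov processes, with an application to QBD processes with an infinite number of phases.
\newblock arXiv:2009.14779, 2020.

\bibitem{Tw}
Richard L. Tweedie.
\newblock Operator-geometric stationary distributions for Markov chains, with application to queueing models.
\newblock {\em Advances in Applied Probability}, 14(2):368--391, 1982.

\end{thebibliography}

\end{document}
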